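\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tk}{\widehat{\mathcal{T}}^{(k)}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{A Short Convergence Proof for Bayesian Risk-Averse Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Bayesian risk-averse Q-learning algorithm of Wang and Zhou, which updates a Dirichlet posterior with streaming observations and estimates a VaR or CVaR Bellman operator by Monte Carlo sampling. Their main theorem states that the iterates converge almost surely to an optimal Q-function determined by the data stream. We give a short and self-contained proof of this theorem. Every realization of the estimated operator is a contraction, so its error matters only at the limiting Q-function. There it is controlled by Markov's inequality and the law of large numbers, and a scalar recursion finishes the proof. No uniform estimate of the bias and no stochastic approximation theorem is used. The proof also covers behavior policies that depend on the learning process, which the original theorem excludes.
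\end{abstract}

\section{Introduction}
Q-learning \cite{watkins1992} solves a Markov decision process (MDP) by repeatedly moving a table of values toward a sampled version of its Bellman update. When the samples come from a model fitted to a small data set, the learned policy inherits the errors of that model. Bayesian risk optimization \cite{zhou2015,wu2018} hedges against such errors by applying a risk functional to the objective under the posterior distribution of the model, and \cite{lin2022} carried this idea over to finite-horizon problems under the name Bayesian risk MDP (BRMDP).

Wang and Zhou \cite{wang2023} formulated a discounted infinite-horizon BRMDP with value-at-risk (VaR) or conditional value-at-risk (CVaR), and designed a Q-learning algorithm for the case where real observations keep arriving during learning. Their main result \cite[Theorem 4.4]{wang2023} is the almost sure convergence of this algorithm. It does not follow from the classical theorem for Q-learning, because the Bellman operator changes with the posterior, its estimator is biased, and the limit depends on the whole random data stream. Their proof has three parts. The first uses Doob's consistency theorem to show that the optimal Q-functions of the successive BRMDPs converge. The second and longest shows that the bias vanishes uniformly over a ball of Q-functions. It estimates the distribution of order statistics with Stirling's formula, and it derives a Glivenko--Cantelli property for half-spaces from a partition into rectangles. The third applies the stochastic approximation lemma of \cite{singh2000}.

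We know of no other proof of this theorem. Later work on the model has addressed different algorithms. For example, \cite{wang2025} proved asymptotic normality of the Bayesian risk value function and regret bounds for posterior sampling, and \cite{song2026} studied online learning with a quantile BRMDP. Closer to our setting, \cite{han2026} analyzed an on-policy scheme that alternates posterior updates with value iteration, and proved convergence to a near-optimal policy. Their risk measures are coherent, which VaR is not.

Our starting point comes from a different line of work. Szepesv\'ari and Littman \cite{szepesvari1999} showed that random operators with a suitable contraction property need to approximate the Bellman operator only at its fixed point. Wainwright \cite{wainwright2019} used the error at the fixed point, which he calls the effective noise, to obtain finite-time bounds for synchronous Q-learning. Related arguments appear in empirical dynamic programming \cite{haskell2016,gupta2018}. We borrow this reduction, and prove the one inequality of this kind that we need. Our other tools are also familiar. We use the CVaR identity of \cite{rockafellar2000} and the standard device of absorbing the tail of a convergent noise series into the iterate (see \cite{kushner2003}). Our bound for the estimators is a form of Markov's inequality, whose analogue for the exact CVaR is combined with Dirichlet moments in \cite[Lemmas 4 and 5]{han2026}.

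In summary, the simplification rests on two observations about the algorithm of \cite{wang2023}. First, sample VaR and sample CVaR make the estimated operator a contraction for every realization of the samples, so nothing has to be proved uniformly in the Q-function. Second, in contrast with ordinary Q-learning, the entire mean absolute error of the estimator tends to zero. We can therefore take norms at the very first step, which leaves a linear inequality for one real sequence. We obtain the full theorem, for both risk functionals and all risk levels, priors and minimal sample sizes. Since the limit has only countably many possible values, we also do not need the data to be generated independently of the learner.

\section{Preliminary and Problem Statement}
\subsection{BRMDP with VaR and CVaR}
Let $\calS$ and $\calA$ be finite sets of states and actions, $r(s,a,s')$ a reward with $|r|\le\bar R$, and $\gamma\in[0,1)$ a discount factor. The true transition distribution from $(s,a)$ is $p^c_{s,a}$. For $Q\in\mathbb{R}^{\calS\times\calA}$ and a probability vector $p$ on $\calS$, put
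\[
f(p|s,a,Q)=\sum_{s'\in\calS}p(s')\Big[r(s,a,s')+\gamma\max_{b\in\calA}Q(s',b)\Big].
\]
Fix a risk level $\alpha\in(0,1)$. For a bounded random variable $X$, let $\VaR_\alpha(X)=\inf\{z:\mathbb{P}(X\le z)\ge\alpha\}$ and
\begin{equation}\label{eq:cvar}
\CVaR_\alpha(X)=\frac1\alpha\int_0^\alpha\VaR_u(X)\,\mathrm{d}u
=\VaR_\alpha(X)-\frac1\alpha\E\big[(\VaR_\alpha(X)-X)^+\big].
\end{equation}
The two expressions agree because $\VaR_U(X)$ is distributed as $X$ when $U$ is uniform on $(0,1)$. If $X$ is atomless or constant, and only these cases arise in the model, they equal the conditional mean $\E[X\mid X\le\VaR_\alpha(X)]$ used in \cite{wang2023}. Throughout, $\rho$ is either $\VaR_\alpha$ or $\CVaR_\alpha$.

Given a family $\phi=\{\phi_{s,a}\}$ of distributions on probability vectors, the Bellman operator of the BRMDP is
\[
\calT^\phi Q(s,a)=\rho_{p\sim\phi_{s,a}}\big(f(p|s,a,Q)\big).
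\]
The functional $\rho$ is monotone and commutes with adding a constant. Hence it changes by at most $\delta$ if its argument changes everywhere by at most $\delta$. Since
\begin{equation}\label{eq:f}
|f(p|s,a,Q)-f(p|s,a,Q')|\le\gamma\|Q-Q'\|_\infty\qquad\text{for all }p,
\end{equation}
the operator $\calT^\phi$ is a $\gamma$-contraction in the sup norm. Its unique fixed point $Q^{\phi,*}$ is the optimal Q-function under $\phi$.

\subsection{Streaming Observations}
At stage $t=1,2,\ldots$ the agent receives a finite batch of transitions from the real environment. We number all observations consecutively as $(s_j,a_j,s'_j)$ and write $\omega$ for the whole stream. That the transitions come from the real environment means the following.

\begin{assumption}\label{assump:data}
Given the first $j-1$ observations, and given that there is a $j$th one with $(s_j,a_j)=(s,a)$, the state $s'_j$ has distribution $p^c_{s,a}$.
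\end{assumption}

This holds for the external behavior policies of \cite{wang2023}, and also when actions are chosen with the help of the current Q-function. Each pair has a fixed Dirichlet prior with positive parameter vector $\phi^0_{s,a}$. Its posterior $\phi^t_{s,a}$ at stage $t$ is again Dirichlet, and we use the same symbol for a Dirichlet distribution and its parameter. Appendix~\ref{sec:dirichlet} lists the facts about this posterior that we use.

\section{Estimator for Bellman Operator}
\subsection{Monte Carlo Estimator with Varying Sample Size}
For real numbers $X_1,\ldots,X_n$ with order statistics $X_{1:n}\le\cdots\le X_{n:n}$, the sample VaR and sample CVaR are
\[
\widehat v_n=X_{\lceil n\alpha\rceil:n},\qquad
\widehat c_n=\frac1{\lceil n\alpha\rceil}\sum_{i=1}^{\lceil n\alpha\rceil}X_{i:n}.
\]
Let $\widehat\rho(X_1,\ldots,X_n)$ be the one that corresponds to $\rho$. Stage $t$ contains a prescribed finite number $m(t)$ of Q-learning updates. The algorithm runs forever, so $\sum_t m(t)=\infty$, and the stage $t_k$ of the $k$th update tends to infinity. For each pair, update $k$ takes $n=N^{(k)}_{s,a}$ fresh independent draws $p_1,\ldots,p_n\sim\phi^{t_k}_{s,a}$. These draws define, for all $Q$ at once,
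\begin{equation}\label{eq:estimator}
\Tk Q(s,a)=\widehat\rho\big(f(p_1|s,a,Q),\ldots,f(p_n|s,a,Q)\big).
\end{equation}
Algorithm~\ref{alg} restates the procedure of \cite{wang2023}. Its sample sizes may stay bounded for a pair that is observed often. The only property of them that we use is
\begin{equation}\label{eq:size}
N^{(k)}_{s,a}\to\infty\quad\text{if $(s,a)$ is observed only finitely often.}
\end{equation}
(The pseudocode in \cite{wang2023} adjusts the sample sizes once per observation, and the text there does so once per stage. With observations continuing to arrive, both versions satisfy \eqref{eq:size}.)

\begin{algorithm}[ht]
\caption{Multi-stage Bayesian risk-averse Q-learning \cite{wang2023}}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} prior $\phi^0$, update counts $\{m(t)\}$, learning rates $\lambda_k\ge0$, minimal sample size $N\ge1$.
\STATE Set $k\leftarrow1$, $Q^{(1)}\leftarrow0$, and $N_{s,a}\leftarrow N$ for all $(s,a)$.
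\FOR{$t=1,2,\ldots$}
\STATE Receive a batch of observations and compute $\phi^t$.
\STATE For each $(s,a)$, set $N_{s,a}\leftarrow N_{s,a}+1$ if $\phi^t_{s,a}=\phi^{t-1}_{s,a}$, and $N_{s,a}\leftarrow\max\{N_{s,a}-1,N\}$ otherwise.
\FOR{$\ell=1$ {\bfseries to} $m(t)$}
\STATE Form $\Tk$ by \eqref{eq:estimator} with $N^{(k)}_{s,a}=N_{s,a}$.
\STATE Set $Q^{(k+1)}\leftarrow(1-\lambda_k)Q^{(k)}+\lambda_k\Tk Q^{(k)}$ and $k\leftarrow k+1$.
\ENDFOR
\STATE Set $Q_t\leftarrow Q^{(k)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the Estimator}
Like $\rho$, the function $\widehat\rho$ is monotone and commutes with adding a constant to all its arguments. By \eqref{eq:f}, every realization of the draws therefore satisfies
\begin{equation}\label{eq:contraction}
\|\Tk Q-\Tk Q'\|_\infty\le\gamma\|Q-Q'\|_\infty\qquad\text{for all }Q,Q'.
\end{equation}
The next lemma says that $\widehat\rho$ is accurate if the sample is either concentrated or large. It is proved in Appendix~\ref{sec:proofs}.

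\begin{lemma}\label{lem:estimator}\textbf{(Accuracy of sample VaR and CVaR)}
Let $\kappa=\min\{\alpha,1-\alpha\}$.
\begin{enumerate}
\item For every $n\ge1$ and all real numbers $X_1,\ldots,X_n$ and $z$,
\[
|\widehat\rho(X_1,\ldots,X_n)-z|\le\frac1{\kappa n}\sum_{i=1}^n|X_i-z|.
\]
\item If $X_1,X_2,\ldots$ are i.i.d.\ and the support of $X_1$ is a compact interval, possibly a single point, then
\[
\lim_{n\to\infty}\E\,|\widehat\rho(X_1,\ldots,X_n)-\rho(X_1)|=0.
\]
\end{enumerate}
\end{lemma}

\section{Convergence Analysis}
The behavior policy need not visit every pair infinitely often, so some model uncertainty may remain forever. The limit of the algorithm reflects this.

\begin{definition}\label{def:limit}\textbf{(Data-conditional optimal Q-function \cite{wang2023})}
If $(s,a)$ is observed infinitely often in $\omega$, let $\phi^\omega_{s,a}$ be the point mass at $p^c_{s,a}$. Otherwise, let $\phi^\omega_{s,a}$ be the final value of the eventually constant sequence $\{\phi^t_{s,a}\}_t$. The data-conditional optimal Q-function $Q^{\omega,*}$ is the fixed point of $\calT^{\phi^\omega}$.
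\end{definition}

We first show that the posterior concentrates where data are plentiful, then that the estimator becomes accurate at each single Q-function, and finally that the iterates converge. The proofs are given in Appendix~\ref{sec:proofs}.

\begin{proposition}\label{prop:posterior}\textbf{(Concentration of the posterior)}
Under Assumption~\ref{assump:data}, almost surely, every pair $(s,a)$ that is observed infinitely often satisfies
\[
\lim_{t\to\infty}\E_{p\sim\phi^t_{s,a}}\|p-p^c_{s,a}\|_1=0.
\]
\end{proposition}

This standard fact holds for every $p^c_{s,a}$, including vectors with zero entries. For the next statement, let $\E_k$ denote the integral over the draws of update $k$ against their sampling distribution, with $\omega$ and $Q$ held fixed as parameters.

\begin{proposition}\label{prop:error}\textbf{(Diminishing error at a single Q-function)}
For every stream $\omega$ on which the conclusion of Proposition~\ref{prop:posterior} holds, every $Q$ and every $(s,a)$,
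\[
\lim_{k\to\infty}\E_k\big|\Tk Q(s,a)-\calT^{\phi^\omega}Q(s,a)\big|=0.
\]
\end{proposition}

We need Proposition~\ref{prop:error} only at $Q=Q^{\omega,*}$. Together with \eqref{eq:contraction}, it yields \cite[Theorem 4.4]{wang2023}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{assump:data} holds, $\sum_k\lambda_k=\infty$ and $\sum_k\lambda_k^2<\infty$. Then, for $\rho=\VaR_\alpha$ and for $\rho=\CVaR_\alpha$, the iterates of Algorithm~\ref{alg} satisfy
\[
\lim_{t\to\infty}\|Q_t-Q^{\omega,*}\|_\infty=0\qquad\text{almost surely.}
\]
\end{theorem}

If every pair is observed infinitely often, then $\calT^{\phi^\omega}$ is the Bellman operator of the true MDP. In that case $Q_t$ converges to the true optimal Q-function, which is \cite[Corollary 4.5]{wang2023}. The two intermediate results of the original proof, \cite[Proposition 4.2 and Theorem 4.3]{wang2023}, play no role in ours. They can nevertheless be recovered in a few lines, the second with the mean absolute error in place of the bias.

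\begin{corollary}\label{cor:recover}
Under Assumption~\ref{assump:data}, almost surely, $Q^{\phi^t,*}\to Q^{\omega,*}$ and, for every $(s,a)$,
\[
\lim_{k\to\infty}\ \sup_{\|Q\|_\infty\le\bar R/(1-\gamma)}\E_k\big|\Tk Q(s,a)-\calT^{\phi^{t_k}}Q(s,a)\big|=0.
\]
\end{corollary}

\section{Conclusion and Limitation}
We have proved the convergence of Bayesian risk-averse Q-learning from two properties of the Monte Carlo Bellman operator: it is always a contraction, and its mean absolute error at the limit vanishes. The argument applies to any sample size rule that is based on the past observations and satisfies \eqref{eq:size}, and it allows the agent to choose its own actions in the real environment.

Like the original theorem, the result is asymptotic. A rate of convergence would require assumptions on how often each pair is observed. When the agent does choose the actions, the theorem identifies the limit, but it does not say whether the agent explores enough for this limit to be the true optimal Q-function.

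\appendix

\section{Dirichlet Posterior}\label{sec:dirichlet}
Observing $(s,a,s')$ adds $1$ to the entry $\phi_{s,a}(s')$ of the parameter and leaves all other entries unchanged. If $p$ is Dirichlet with parameter $\phi_{s,a}$, then $p(s')$ has mean $\mu=\phi_{s,a}(s')/\|\phi_{s,a}\|_1$ and variance $\mu(1-\mu)/(\|\phi_{s,a}\|_1+1)$. The support of $p$ is the whole probability simplex, which is compact and convex. As $f(p|s,a,Q)$ is linear in $p$, its support is a compact interval, possibly a single point.

\section{Technical Proofs}\label{sec:proofs}
Besides the strong law of large numbers and bounded convergence, we use one limit theorem, the convergence of $L^2$-bounded martingales \cite[Section 12.1]{williams1991}:
\begin{itemize}
\item[(M)] If $D_1,D_2,\ldots$ are martingale differences with $\sum_k\E D_k^2<\infty$, then $\sum_kD_k$ converges almost surely.
\end{itemize}
We combine it with the following fact about real sequences.

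\begin{lemma}\label{lem:scalar}\textbf{(Scalar recursion)}
Suppose that $\sum_kw_k=\infty$, $b_k\to0$, and $\sum_kw_k\xi_k$ converges. If, for all large $k$, we have $0\le w_k\le1$ and
\[
x_{k+1}\le(1-w_k)x_k+w_k(b_k+\xi_k),
\]
then $\limsup_kx_k\le0$.
\end{lemma}

\begin{proof}
Let $\tau_k=\sum_{j\ge k}w_j\xi_j$, which tends to $0$, and let $y_k=x_k+\tau_k$. The recursion becomes $y_{k+1}\le(1-w_k)y_k+w_k(b_k+\tau_k)$. Given $\varepsilon>0$, we have $b_k+\tau_k\le\varepsilon$ eventually, so $y_{k+1}-\varepsilon\le(1-w_k)(y_k-\varepsilon)$ from some index $K$ on. Hence
\[
y_{k+1}-\varepsilon\le|y_K-\varepsilon|\,\mathrm{e}^{-(w_K+\cdots+w_k)}\to0,
\]
and $\limsup_kx_k=\limsup_ky_k\le\varepsilon$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:estimator}}
\begin{proof}
Write $h=\lceil n\alpha\rceil$, so that $h\ge\alpha n$ and $n-h+1\ge(1-\alpha)n$.

\textbf{Proof of 1.} Let $L=\sum_i|X_i-z|$. The number $\widehat c_n$ is the mean of the $h$ smallest values, and $\widehat v_n$ is at most the mean of the $n-h+1$ largest. Therefore
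\[
-\frac{L}{\alpha n}\le-\frac Lh\le\widehat c_n-z\le\widehat v_n-z\le\frac{L}{n-h+1}\le\frac{L}{(1-\alpha)n}.
\]

\textbf{Proof of 2.} Let $F$ be the distribution function of $X_1$, let $v=\VaR_\alpha(X_1)$, and let $\varepsilon>0$. By the definition of $v$, we have $F(v-\varepsilon)<\alpha\le F(v)$. Moreover $F(v+\varepsilon)>\alpha$. Otherwise $F$ would equal $\alpha\in(0,1)$ on $[v,v+\varepsilon]$, and the support would have a gap. Now $\widehat v_n\le x$ holds exactly when $\frac1n\sum_{i\le n}\mathbf{1}\{X_i\le x\}\ge\alpha$. The strong law at the two points $x=v\pm\varepsilon$ thus gives $v-\varepsilon<\widehat v_n\le v+\varepsilon$ for all large $n$, almost surely. So $\widehat v_n\to v$ almost surely.

Next,
\[
\widehat c_n=\widehat v_n-\frac nh\cdot\frac1n\sum_{i=1}^n(\widehat v_n-X_i)^+ .
\]
Here $n/h\to1/\alpha$, and replacing $\widehat v_n$ by $v$ changes the average by at most $|\widehat v_n-v|$. By the strong law and \eqref{eq:cvar}, $\widehat c_n\to\CVaR_\alpha(X_1)$ almost surely. Both estimators are bounded, so they also converge in mean.
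\end{proof}

\subsection*{Proof of Proposition~\ref{prop:posterior}}
\begin{proof}
Fix $(s,a,s')$. If observation $j$ is the $i$th one from $(s,a)$, put
\[
w_j=\frac1{\|\phi^0_{s,a}\|_1+i},\qquad\xi_j=\mathbf{1}\{s'_j=s'\}-p^c_{s,a}(s').
\]
For all other $j$, put $w_j=\xi_j=0$. By Assumption~\ref{assump:data}, the terms $w_j\xi_j$ are martingale differences. Their squares sum to at most $\sum_ii^{-2}$, so $\sum_jw_j\xi_j$ converges almost surely by (M).

Let $x_j$ be the posterior mean of $p(s')-p^c_{s,a}(s')$ given the first $j-1$ observations. By Appendix~\ref{sec:dirichlet}, $x_{j+1}=(1-w_j)x_j+w_j\xi_j$. If $(s,a)$ is observed infinitely often, then $\sum_jw_j=\infty$, and Lemma~\ref{lem:scalar} applied to $x_j$ and to $-x_j$ gives $x_j\to0$. The posterior variance of $p(s')$ is at most $1/\|\phi^t_{s,a}\|_1$ and also tends to $0$. Thus $\E_{p\sim\phi^t_{s,a}}|p(s')-p^c_{s,a}(s')|\to0$, and we sum over $s'$.
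\end{proof}

\subsection*{Proof of Proposition~\ref{prop:error}}
\begin{proof}
There are two cases.
\begin{itemize}
\item The pair $(s,a)$ is observed infinitely often. Then $\calT^{\phi^\omega}Q(s,a)$ equals $z=f(p^c_{s,a}|s,a,Q)$. Whatever the sample size, part 1 of Lemma~\ref{lem:estimator} gives
\begin{equation}\label{eq:concentrated}
\E_k\big|\Tk Q(s,a)-z\big|
\le\frac1\kappa\,\E_{p\sim\phi^{t_k}_{s,a}}\big|f(p|s,a,Q)-z\big|
\le\frac{\bar R+\|Q\|_\infty}{\kappa}\,\E_{p\sim\phi^{t_k}_{s,a}}\|p-p^c_{s,a}\|_1\to0.
\end{equation}
\item The pair $(s,a)$ is observed finitely often. Then $\phi^{t_k}_{s,a}=\phi^\omega_{s,a}$ for all large $k$. From then on, $\Tk Q(s,a)$ is $\widehat\rho$ applied to $N^{(k)}_{s,a}$ independent copies of one fixed random variable, namely $f(p|s,a,Q)$ with $p\sim\phi^\omega_{s,a}$. Its support is a compact interval by Appendix~\ref{sec:dirichlet}, and $N^{(k)}_{s,a}\to\infty$ by \eqref{eq:size}. The claim is now part 2 of Lemma~\ref{lem:estimator}.\qedhere
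\end{itemize}
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
For each $Q$, define
\[
e_k(Q)=\sum_{s,a}\big|\Tk Q(s,a)-Q(s,a)\big|,\qquad b_k(Q)=\E_k\,e_k(Q),\qquad\xi_k(Q)=e_k(Q)-b_k(Q).
\]
Write $Q^*=Q^{\omega,*}$. Since $Q^*=\calT^{\phi^\omega}Q^*$, Propositions~\ref{prop:posterior} and~\ref{prop:error} give $b_k(Q^*)\to0$ almost surely.

Let $\calF_k$ be the $\sigma$-field generated by the observations up to stage $t_k$ and the draws of the first $k-1$ updates. For nonrandom $Q$, the variable $e_k(Q)$ is $\calF_{k+1}$-measurable, lies between $0$ and $|\calS||\calA|(\bar R+2\|Q\|_\infty)$, and has conditional mean $b_k(Q)$ given $\calF_k$. As $\sum_k\lambda_k^2<\infty$, the series $\sum_k\lambda_k\xi_k(Q)$ converges almost surely by (M). The limit $Q^*$ is random, but it takes its values in a fixed countable set: each $\phi^\omega_{s,a}$ is either the point mass at $p^c_{s,a}$ or Dirichlet with parameter $\phi^0_{s,a}$ plus an integer vector. Almost surely the series converges for all $Q$ in this set simultaneously, and hence for $Q=Q^*$.

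Finally, let $\Delta_k=\|Q^{(k)}-Q^*\|_\infty$. For large $k$ we have $\lambda_k\le1$, and then the update rule and \eqref{eq:contraction} give
\begin{align*}
\Delta_{k+1}
&\le(1-\lambda_k)\Delta_k+\lambda_k\|\Tk Q^{(k)}-\Tk Q^*\|_\infty+\lambda_k\|\Tk Q^*-Q^*\|_\infty\\
&\le\big(1-(1-\gamma)\lambda_k\big)\Delta_k+\lambda_k\big(b_k(Q^*)+\xi_k(Q^*)\big).
\end{align*}
On almost every sample path, Lemma~\ref{lem:scalar} applies with $x_k=(1-\gamma)\Delta_k$ and $w_k=(1-\gamma)\lambda_k$, so $\Delta_k\to0$. Since $Q_t=Q^{(k)}$ with $k=1+m(1)+\cdots+m(t)\to\infty$, the theorem follows.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:recover}}
\begin{proof}
Fix a stream as in Proposition~\ref{prop:error}. We claim that $\calT^{\phi^t}Q(s,a)\to\calT^{\phi^\omega}Q(s,a)$ for every $Q$ and $(s,a)$. For a pair observed finitely often, the two sides are eventually equal. For any other pair, the bound in \eqref{eq:concentrated} holds for every posterior $\phi^t_{s,a}$ and every sample size. Letting the sample size tend to infinity and using part 2 of Lemma~\ref{lem:estimator}, we get the same bound for $|\calT^{\phi^t}Q(s,a)-z|$. This proves the claim.

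The first assertion follows because $\calT^{\phi^t}$ is a $\gamma$-contraction:
\[
(1-\gamma)\|Q^{\phi^t,*}-Q^{\omega,*}\|_\infty\le\|\calT^{\phi^t}Q^{\omega,*}-Q^{\omega,*}\|_\infty\to0.
\]
For the second, the functions $Q\mapsto\E_k|\Tk Q(s,a)-\calT^{\phi^{t_k}}Q(s,a)|$ tend to $0$ pointwise, by the claim and Proposition~\ref{prop:error}. They are all $2\gamma$-Lipschitz, so the convergence is uniform on compact sets.
\end{proof}

\end{document}
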